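# On a Short Proof of the Error Bound for Multi-Attempt Approximation of Mixed Logit Choice Model

Claude

*Autonomous unpublished manuscript*

In the $k$-attempt model of Chung, Ahn, and Jasin, a customer gives up if none of her $k$ favorite alternatives is available. Their main theorem states that, under a mixture of Multinomial Logit (MNL) models, this truncation lowers each choice probability by a fraction of at most $u_{max}(\bar S)^k$. Here $u_{max}(\bar S)$ is the largest probability, over customer segments, that the favorite alternative is not offered. We give a short proof of the full theorem from the logit choice formula and a geometric series. It uses no property of Gumbel noise and no formula for the probability of a ranking. The same argument shows that the bound is asymptotically tight as the number of products grows.

*Key words:* multi-attempt model; mixed logit; rank cutoff; error bound

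## 1. Introduction

A customer who cannot find her favorite product may try a second one, then a third, and so on. Demand models used in assortment planning often cut this search short, so it matters how much accuracy is lost. Chung et al. (2016, Theorem 1) answer this question for mixed logit models: the relative error from stopping after $k$ attempts decays exponentially in $k$. (A journal version appeared as Chung et al. 2019. Our comments on their proofs concern the working paper; we have not checked the proofs in the journal version.)

Their argument starts from a product formula for the probability of a preference sequence, which is a consequence of Gumbel noise and is stated without proof. It then relaxes the denominators, symmetrizes the sum, expands products of power series, regroups the monomials by degree, and averages over segments. The regrouping contains a miscount for $k\ge 4$, which we describe in Section 2.1. Among related models, Blanchet et al. (2016) describe substitution by a Markov chain, and Bai et al. (2024) give a recursion for choice probabilities under MNL with rank cutoffs. We are not aware of another proof of the bound in the literature.

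**Our contribution.** We prove the theorem by comparing the customer with someone who samples alternatives *with* replacement. The sampler needs at least $k$ draws to see $k$ different unavailable products, and this observation gives the bound.

The ingredients are classical. Deleting repetitions from independent draws produces an MNL ranking. This coupling is used by Ben-Hamou et al. (2018) and underlies the analysis of move-to-front lists, where the set of items drawn before a given item plays a central role (e.g., Flajolet et al. 1992). Chatterjee et al. (2023) also compare the top $k$ positions of an MNL ranking with independent draws. One could prove the theorem through this coupling, but two preliminary results would be needed: the law of the ranking generated by Gumbel utilities, and the fact that deleting repetitions gives the same law.

We need neither. Only the *set* of alternatives preferred to a given one matters, and its distribution is determined by choice probabilities, an observation that goes back to Block and Marschak (1960) and Falmagne (1978). Its one-line proof is included below. As a result, our argument covers every random utility model with mixed logit choice probabilities, whatever its distribution over rankings.

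## 2. Choice Approximation Models

This section proves the error bound and then applies it to the re-scaled model. Let $\mathcal N=\{1,\dots,n\}$ be the products and let $0$ be the no-purchase alternative. For $S\subseteq\mathcal N$, write $S_0=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$. Segment $m\in\{1,\dots,M\}$ has probability $\theta_m$ and weights $u_{jm}\ge0$ for $j\in\mathcal N_0$. Put $u_m(A)=\sum_{j\in A}u_{jm}$. As in Chung et al. (2016), the weights are scaled so that $u_m(\mathcal N_0)=1$.

A customer has random utilities $U_j$, $j\in\mathcal N_0$. We assume only that her best alternative in $S_0$ is almost surely unique and equals $i\in S_0$ with probability

$$\pi(i,S)=\sum_{m=1}^M\theta_m\,\frac{u_{im}}{u_m(S_0)}.\tag{1}$$

Throughout, an *offer set* is any $S\subseteq\mathcal N$ for which (1) is defined, that is, $u_m(S_0)>0$ for all $m$. Supersets of offer sets are offer sets, and every $S$ qualifies if the no-purchase weights are positive.

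### 2.1. Multi-Attempt Model

Suppose, for example, that $\mathcal N=\{1,2,3\}$ and $S=\{1\}$. The customer buys product 1 when the set of alternatives she prefers to it is $\emptyset$, $\{2\}$, $\{3\}$, or $\{2,3\}$. If she makes only two attempts, the last case is lost.

In general, fix $i\in S_0$ and let $B=\{j\in\mathcal N_0:U_j>U_i\}$. The true and $k$-attempt choice probabilities are

$$\pi(i,S)=P(B\subseteq\bar S),\qquad \hat\pi_k(i,S)=P(B\subseteq\bar S,\ |B|<k).\tag{2}$$

The second expression is the definition in Chung et al. (2016), whose parameter $\lambda_{Ai}$ is $P(B=A)$.

**Error bound.** Let $u_{max}(\bar S)=\max_m u_m(\bar S)$.

THEOREM 1 (Chung et al. 2016). *Under model (1), every offer set $S$, alternative $i\in S_0$, and integer $k\ge1$ satisfy*

$$\left(1-u_{max}(\bar S)^k\right)\pi(i,S)\ \le\ \hat\pi_k(i,S)\ \le\ \pi(i,S).\tag{3}$$

*Proof.* Pick segment $m$ with probability $\theta_m$. Then draw alternatives independently, with replacement, each draw being $j$ with probability $u_{jm}$. Let $D$ be the set of alternatives drawn before the first $i$ (and $D=\mathcal N_0$ if $i$ is never drawn).

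For $A\subseteq\bar S$, we have $D\subseteq A$ exactly when, for some $l\ge0$, the first $l$ draws lie in $A$ and the next is $i$. Hence

$$P(D\subseteq A)=\sum_m\theta_m\sum_{l\ge0}u_m(A)^l\,u_{im}=\sum_m\theta_m\frac{u_{im}}{1-u_m(A)}=\pi(i,\mathcal N\setminus A)=P(B\subseteq A).$$

Since $P(D=A)=P(D\subseteq A)-\sum_{C\subsetneq A}P(D=C)$, and likewise for $B$, induction on $|A|$ gives $P(D=A)=P(B=A)$ for all $A\subseteq\bar S$. We may therefore replace $B$ by $D$ in (2). As $|D|\ge k$ requires $l\ge k$,

$$0\le\pi(i,S)-\hat\pi_k(i,S)=P(D\subseteq\bar S,\ |D|\ge k)\le\sum_m\theta_m\sum_{l\ge k}u_m(\bar S)^l\,u_{im}\le u_{max}(\bar S)^k\,\pi(i,S).\qquad\blacksquare$$

We add two remarks, neither of which is needed for the proof.

First, the factor $u_{max}(\bar S)^k$ cannot be replaced by a smaller function of $u_{max}(\bar S)$ and $k$. Fix $q\in(0,1)$ and take one segment in which $\bar S$ consists of $r\ge k$ products of weight $q/r$ each, and $i$ has positive weight. With probability $q^k\prod_{t=0}^{k-1}(1-t/r)$, the first $k$ draws are distinct elements of $\bar S$. Given this event, $|D|\ge k$, and $D\subseteq\bar S$ still has probability $\pi(i,S)$. Thus

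$$q^k\prod_{t=0}^{k-1}\Big(1-\frac tr\Big)\ \le\ \frac{\pi(i,S)-\hat\pi_k(i,S)}{\pi(i,S)}\ \le\ q^k,$$

and the left side tends to $q^k$ as $r\to\infty$.

Second, the proof avoids the step at which the working paper's argument has a gap. For a single segment with weights $u_j$, that argument gives $u_a^2u_b$ the coefficient $2!$ and then identifies the cubic terms with $(\sum_{j\in\bar S}u_j)^3$, where the coefficient is $3$. The shortfall comes from relaxing the denominators. For instance, take $k=4$ and four unavailable products of weight $\varepsilon$, and put $y=\varepsilon/(1-\varepsilon)$. The relaxed sum, divided by $u_i$, is

$$1+4y+12y^2+24y^3=1+4\varepsilon+16\varepsilon^2+52\varepsilon^3+O(\varepsilon^4).$$

For small $\varepsilon>0$, this is below the required $1+4\varepsilon+16\varepsilon^2+64\varepsilon^3$. The statement of the theorem is unaffected, as our proof shows.

### 2.2. Re-scaled Multi-Attempt Model

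Chung et al. (2016) also study the normalized probabilities

$$\hat\pi_k^R(i,S)=\frac{\hat\pi_k(i,S)}{\sum_{j\in S_0}\hat\pi_k(j,S)}.$$

The preceding argument bounds their error and recovers their exactness under MNL, which is Lemma 1 of that paper.

COROLLARY 1. *Under the assumptions of Theorem 1,*

$$\left(1-u_{max}(\bar S)^k\right)\pi(i,S)\ \le\ \hat\pi_k^R(i,S)\ \le\ \frac{\pi(i,S)}{1-u_{max}(\bar S)^k}.\tag{4}$$

*If $M=1$, then $\hat\pi_k^R(i,S)=\pi(i,S)$.*

*Proof.* Summing (3) over $S_0$ places the denominator of $\hat\pi_k^R$ in $[1-u_{max}(\bar S)^k,\,1]$. Together with (3), this gives (4).

If $M=1$, then $\hat\pi_k(i,S)=P(D\subseteq\bar S,\ |D|<k)=c\,u_{i1}$. Here $c$ is the sum of $u_{j_11}\cdots u_{j_l1}$ over all finite sequences in $\bar S$ with fewer than $k$ distinct entries, the empty sequence contributing $1$. Since $c$ is positive, finite, and independent of $i$, normalizing gives $u_{i1}/u_1(S_0)$. $\blacksquare$

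The lower bound in Corollary 1 of the working paper carries an additional factor $1/(1-\min_m u_m(\bar S))$. That factor cannot be kept. For $M=1$ and $k=2$, it would give $\hat\pi_2^R(i,S)\ge(1+u_1(\bar S))\,\pi(i,S)$, which contradicts exactness whenever $u_1(\bar S)$ and $u_{i1}$ are positive.

## 3. Concluding Remarks

Expanded as a geometric series, a logit choice probability counts sequences of unavailable products followed by the chosen alternative. The $k$-attempt model keeps the sequences with fewer than $k$ distinct unavailable products. It therefore keeps the first $k$ terms of the series in full, and its error is at most the tail.
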